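# How much of the spectrum can a node see? The function space of local Positional Encodings on random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Positional Encodings (PEs) enlarge the space of node functions that Graph Neural Networks compute on large random graphs, but spectral PEs require access to the whole graph. We determine the function space of *all* PEs that only see a ball of radius $r$ around each node. For slowly growing degrees of order $d$, such as $d=\log n$, it depends on the radius through the single number $t=\lim n^{1/(2r)}/d$. For a positive kernel with constant degree function, it consists of the symmetry-invariant functions that message passing generates from the eigenfunctions with $\lambda_i^2>t\lambda_1$. A finite receptive field thus acts as a hard spectral filter. For general positive kernels, the eigenvalues must be replaced by other rates, and eigenfunctions need not become computable in the order of their eigenvalues. The description is exact outside a discrete set of values of $t$. Its impossibility part applies to balls with many cycles.

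## 1 Introduction

Graph Neural Networks (GNNs) exchange messages along edges, so their output at a node depends only on a ball around it. Without informative inputs, they are limited by colour refinement. A common remedy is to supply Positional Encodings (PEs), built for instance from eigenvectors [15] or from powers of the adjacency matrix [14].

On latent position random graphs, GNNs converge to functions of the latent variable [11, 12]. Keriven and Vaiter [13] described the space of these functions and showed that two PEs enlarge it: SignNet, and a distance encoding preceded by a ReLU filter on the eigenvalues. Both diagonalize the graph. Those authors point out that polynomial filters, which are local, cannot replace the ReLU filter in their analysis. This suggests a question about all architectures at once: **which functions can be computed by PEs with a given receptive field?**

In the worst case, locality bounds come from distributed computing [16], and truncated spectral and walk encodings are incomparable [6]. On dense random graphs, small rooted motifs are already informative [21], and all of them together identify a position up to symmetry [17]. On sparse random graphs, bounds on local algorithms proceed by coupling the ball with a tree [10, 19]. The law of that tree is governed by colour refinement [7, 9]. See also [4] for a Kesten–Stigum dichotomy concerning depth. For larger radii, community detection provides sufficient conditions, by counting long paths [18, 20] or edges between two spheres [1, 5]. To our knowledge, neither a matching converse nor a description of the computable functions was available once balls contain many cycles.

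**Contributions.** We give an **exact description of the function space of local PEs** (Theorem 1). It is generated by the extension rules of [13] from an explicit subspace that grows with the radius. For constant degrees, this subspace is spanned by the **leading eigenfunctions** (Corollary 1). The converse rests on an **indistinguishability result beyond the tree-like regime** (Theorem 2). We then show that there can be infinitely many thresholds, that the first cycles are always useless, and that the second eigenfunction can be the last to become computable. Proofs are in the Appendix.

## 2 Background on Random Graphs and function spaces

The latent space $\mathcal X$ is compact metric, with a probability measure $P$. We write $L^2=L^2(P)$, and $L^2_\sqcup$ for square-integrable functions with any finite output dimension. For $Z\in\mathbb R^{n\times q}$, let $\|Z\|_{\rm MSE}=n^{-1/2}\|Z\|_{\rm F}$. The sampling of $f$ is $\iota_Xf=[f(x_i)]_{i\le n}$.

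**Latent position Random Graphs.** The unobserved positions $x_1,\dots,x_n$ are i.i.d. with law $P$. Given them, edges appear independently with probabilities $\alpha w(x_i,x_j)$, where $\alpha=\alpha_n$. We set
$$d=n\alpha,\qquad w_x=w(x,\cdot),\qquad \mathbf Sf(x)=\langle w_x,f\rangle,\qquad \delta=\mathbf S1 .$$
The eigenpairs of $\mathbf S$ are $(\lambda_i,u_i)$, with $\lambda_1$ the largest eigenvalue. The following is assumed throughout.

**Assumption 1.** *The measure $P$ has full support. The kernel $w$ is continuous and symmetric, with $0<w_{\min}\le w\le1$. Moreover $d\to\infty$ and $\log d=o(\sqrt{\log n})$.*

This covers Gaussian kernels and Stochastic Block Models (SBMs) with positive entries, at the sparsity $\alpha\asymp(\log n)/n$ and well below it.

**The $\mathbf S$-extension.** Following [13], $\mathcal F_{\mathbf S}(\mathcal B)$ is the smallest closed subset of $L^2_\sqcup$ that contains $\mathcal B$ and is stable under linear combinations, composition with Lipschitz maps, and $\mathbf S$. It models what GNNs compute from the inputs $\mathcal B$.

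**Reduced models.** For a nonempty $\mathcal B\subset C(\mathcal X)$, let $\mathcal C(\mathcal B)$ be the smallest uniformly closed, $\mathbf S$-stable algebra containing $1$ and $\mathcal B$. Identifying the points that it does not separate gives a map $\pi$ onto a compact metrizable space $\hat{\mathcal X}$. Let $\hat P$ be the image of $P$. The next fact is a continuous version of the quotients in [7].

**Proposition 1.** *The space $\mathcal F_{\mathbf S}(\mathcal B)$ consists of the square-integrable functions of $\pi(x)$. There is a continuous symmetric kernel $\hat w$ on $\hat{\mathcal X}$ such that, for every $x$, the function $\hat w(\pi(x),\pi(\cdot))$ is the conditional expectation of $w_x$ given $\pi$.*

We call $(\hat{\mathcal X},\hat P,\hat w)$ the *reduced model* of $\mathcal B$. For $\mathcal B=\{1\}$ we write $c,\bar P,\bar w$ in place of $\pi,\hat P,\hat w$, and call $c(x)$ the *colour* of $x$. Thus $\mathcal F_{\mathbf S}(1)$ is the space of functions of the colour. The law of $x$ given its colour is denoted by $P_c$.

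## 3 Function spaces of local Positional Encodings

Proofs for this section are in App. A. Let $B_r(i)$ be the subgraph induced by the nodes within distance $r$ of $i$, rooted at $i$ and taken up to isomorphism.

**Definition 1.** Given radii $r=r_n$, the **space of local functions** $\mathcal F_{\rm Loc}(r)$ contains those $f\in L^2_\sqcup$ for which, for every $\epsilon>0$, there are maps $\mathrm{PE}_n$ on rooted graphs with
$$\mathbb P\Big(\big\|[\mathrm{PE}_n(B_r(i))]_{i\le n}-\iota_Xf\big\|_{\rm MSE}\ge\epsilon\Big)\to0 .$$

The maps are arbitrary and may depend on $n$ and on the model. The definition therefore includes polynomial filters, walk encodings and subgraph counts, followed by GNNs of any width, provided the total radius is at most $r$. Random identifiers add nothing (Lemma 2).

We say that $r$ has **level** $t\in[0,\infty]$ if $n^{1/(2r)}/d\to t$. Larger radii have smaller levels. Each $t\in(0,\infty)$ is the level of
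$$r(t)=\Big\lfloor\frac{\log n}{2\log(dt)}\Big\rfloor .$$

To describe $\mathcal F_{\rm Loc}(r)$, we measure how well a signal survives along a path whose colours are known. For $f,g\in L^2$, $m\ge1$ and $\mathbf c=(c_0,\dots,c_m)$, set
$$M_m(f,g)(\mathbf c)=\int f(y_0)\,w(y_0,y_1)\cdots w(y_{m-1},y_m)\,g(y_m)\prod_{i=0}^m dP_{c_i}(y_i),$$
$$\bar W_m(\mathbf c)=\prod_{i=1}^m\bar w(c_{i-1},c_i),\qquad I_m(f,g)=\int\frac{M_m(f,g)^2}{\bar W_m}\,d\bar P^{\otimes(m+1)} .$$
Similar ratios of squared signal to intensity appear for labelled SBMs [8].

**Definition 2.** The **rate** of $f$ is $\theta(f)=\lim_m I_{2m}(f,f)^{1/(2m)}$. The set of positive rates is $\Theta$. The **visible subspace** at level $t$ is
$$V_t=K_t^\perp,\qquad\text{where }K_t=\{f\in L^2:\theta(f)\le t\}.$$

**Definition 3.** The **model at level $t$** is the reduced model $(\hat{\mathcal X}_t,\hat P_t,\hat w_t)$ of $\mathbf SV_t$, with projection $\pi_t$. Its **symmetry group** $\Gamma_t$ consists of the homeomorphisms of $\hat{\mathcal X}_t$ that preserve $\hat P_t$ and $\hat w_t$.

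**Proposition 2.** *The following hold.*

1. *Rates exist, and $\Theta$ is bounded with no accumulation point other than $0$.*
2. *$K_t$ and $V_t$ are closed subspaces, stable under $\mathbf S$ and under multiplication by bounded functions of the colour.*
3. *$\mathcal F_{\mathbf S}(V_t)$ is the space of square-integrable functions of $\pi_t(x)$.*
4. *$\Gamma_t$ is compact and preserves the colour of each point.*

Let $\mathcal F_{\mathbf S}(V_t)^{\rm inv}$ consist of the members of $\mathcal F_{\mathbf S}(V_t)$ that depend only on the $\Gamma_t$-orbit of $\pi_t(x)$. Our main result is the following.

**Theorem 1.** *If $r\to\infty$ has level $t\in[0,\infty]\setminus\Theta$, then*
$$\mathcal F_{\rm Loc}(r)=\mathcal F_{\mathbf S}(V_t)^{\rm inv}.$$

In words, the best a local method can do is to feed $V_t$ to a GNN and keep the invariant outputs. The symmetries are those of the reduced model, and need not lift to $\mathcal X$. At $t=\infty$ the space is $\mathcal F_{\mathbf S}(1)$. At $t=0$ it contains everything that an equivariant method can compute from the whole graph.

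The inclusion $\supset$ uses weighted counts of long paths. Combining several lengths to separate eigenvalues is an idea of Abbe and Sandon [1]. Here it is applied to an operator on *pairs* of positions, with weights that depend on estimated colours. The inclusion $\subset$ follows from the next result.

**Theorem 2.** *Let $r$ have level $t\in(0,\infty)\setminus\Theta$. If $\pi_t(x)$ and $\pi_t(x')$ lie in the same $\Gamma_t$-orbit, then the total variation distance between the laws of $B_r(1)$ given $x_1=x$ and given $x_1=x'$ tends to $0$.*

## 4 Eigenvectors and receptive fields

We now compute $V_t$ in several cases. Proofs are in App. B.

### 4.1 Constant degree function

When $\delta$ is constant, $\mathcal F_{\mathbf S}(1)$ contains only constants. This is the case that motivates PEs in [13].

**Corollary 1.** *Suppose that $\delta$ is constant, and that $r$ has a level $t\in(0,\infty)$ different from every $\lambda_i^2/\lambda_1$. Then*
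$$\mathcal F_{\rm Loc}(r)=\mathcal F_{\mathbf S}\big(\mathrm{span}\{u_i:\lambda_i^2>t\lambda_1\}\big)^{\rm inv}.$$

The receptive field retains the same eigenfunctions as a hard threshold at $\sqrt{t\lambda_1}$. The eigenfunction $u_i$ enters $V_t$ at the radius
$$\frac{\log n}{2\log(d\lambda_i^2/\lambda_1)},$$
where $d\lambda_i^2/\lambda_1$ is the Kesten–Stigum ratio. If $\lambda_i$ is simple, symmetries send $u_i$ to $\pm u_i$, so all its SignNet features are then local. Every one of these thresholds can change the function space.

**Proposition 3.** *There is a kernel with constant degree function for which $\Theta$ is infinite and $\mathcal F_{\rm Loc}$ grows strictly each time $t$ decreases past a point of $\Theta\setminus\{\lambda_1\}$.*

### 4.2 General kernels

One might expect local PEs to improve on constant inputs as soon as the balls contain cycles. This never happens.

**Proposition 4.** *For every kernel there is $\theta_*<\lambda_1$ such that $\mathcal F_{\rm Loc}(r)=\mathcal F_{\mathbf S}(1)$ at all levels $t\in(\theta_*,\lambda_1)$. At these levels, $B_r(1)$ has $(\lambda_1/t)^{2r+o(r)}$ independent cycles with probability tending to $1$.*

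For example, [13] uses the SBM with
$$C=\begin{pmatrix}1/2&1/4\\1/4&3/8\end{pmatrix},\qquad P=(1/3,2/3)$$
to show that SignNet helps. Its eigenvalues are $1/3$ and $1/12$. Cycles appear at level $1/3$, but the community of a node is local for $t<1/48$ and is not local for $t>1/48$.

When degrees vary, eigenvalues no longer give the order in which functions appear.

**Proposition 5.** *There are SBMs of arbitrarily large rank, each with an interval of levels, for which every eigenfunction with nonzero eigenvalue is local except the one whose eigenvalue has the second largest modulus.*

### 4.3 Discussion

**Scale of the thresholds.** All the radii $r(t)$ are equivalent to $\log n/(2\log d)$. Two of them differ by order $\log n/(\log d)^2$ hops. The condition $\log d=o(\sqrt{\log n})$ says exactly that this difference diverges.

**Polynomial filters.** A distance encoding with $q$ powers of a polynomial adjacency filter of degree $k$, followed by $L$ layers, has radius at most $qk+L$. Theorem 1 bounds its function space however its parameters depend on $n$. We do not claim that this architecture attains the bound: the encodings that we construct use the model and the graph size.

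## 5 Conclusion

On sparse random graphs, limiting the receptive field amounts to restricting the inputs of a GNN to an explicit subspace. For constant degrees this subspace is a spectral truncation, which ties the number of eigenvectors in a PE to a number of hops. We leave open the critical levels $t\in\Theta$, kernels that vanish, bounded degrees, and whether a trainable architecture reaches the thresholds.

---

## A Proofs of Secs. 2 and 3

Constants $C$ may depend on the model and on fixed functions and levels, but not on $n$ or on path lengths.

### A.1 Proof of Prop. 1

By Stone–Weierstrass, $\mathcal C(\mathcal B)$ is the algebra of continuous functions of $\pi$. Its $L^2$-closure $H$ is the space of square-integrable functions of $\pi$. Since $\mathbf S:L^2\to C(\mathcal X)$ is bounded, $\mathbf SH\subset\mathcal C(\mathcal B)$. Hence the functions with coordinates in $H$ obey the extension rules. Conversely, the continuous scalar members of $\mathcal F_{\mathbf S}(\mathcal B)$ form a closed, $\mathbf S$-stable algebra with unit, because multiplication is Lipschitz on bounded sets. This proves the first claim.

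Let $E$ be the projection on $H$. Define $k(x,y)=(Ew_x)(y)$ using a fixed disintegration of $P$. This is the kernel of the self-adjoint operator $\mathbf SE=E\mathbf SE$, so it is symmetric almost everywhere. It satisfies $|k(x,y)-k(x',y)|\le\|w_x-w_{x'}\|_\infty$. Therefore, for almost all quadruples,
$$|k(x,y)-k(x',y')|\le\|w_x-w_{x'}\|_\infty+\|w_y-w_{y'}\|_\infty .$$
So $k$ has a continuous symmetric version. For this version, $\int k(x,y)f(y)\,dP(y)=\mathbf SEf(x)$ holds for every $x$ and $f\in L^2$, by continuity and full support. The right side depends on $x$ only through $\pi(x)$, so $k$ descends to the required $\hat w$. ∎

In particular, by continuity in $x$, almost every colour $c'$ satisfies
$$\int w(x,y)\,dP_{c'}(y)=\bar w(c(x),c')\quad\text{for all }x. \tag{1}$$
It follows that $M_m(1,1)=\bar W_m$.

### A.2 Proof of Prop. 2

Let $Q=\int P_c\otimes P_c\,d\bar P(c)$. Let $\Psi$ be the compact self-adjoint operator on $L^2(Q)$ with kernel
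$$\psi\big((x,x'),(y,y')\big)=\frac{w(x,y)\,w(x',y')}{\bar w(c(x'),c(y'))}.$$
This kernel is continuous on $\mathcal X^2\times\mathcal X^2$ and bounded by $1/w_{\min}$. Fubini's theorem gives two identities, in which the $\varphi_i$ are bounded functions of the colour:
$$\langle f\otimes f',\Psi^m(g\otimes g')\rangle_Q=\int\frac{M_m(f,g)M_m(f',g')}{\bar W_m}\,d\bar P^{\otimes(m+1)}, \tag{2}$$
$$\int M_m(f,g)\prod_i\varphi_i(c_i)\,d\bar P^{\otimes(m+1)}=\langle f,\varphi_0\mathbf S\varphi_1\cdots\mathbf S\varphi_mg\rangle. \tag{3}$$
Here $g\otimes g'\in L^1(Q)$, and $\Psi$ maps $L^1(Q)$ to bounded functions. Identity (3) determines $M_m(f,g)$ almost everywhere.

*Item 1.* By (2), $I_{2m}(f,f)=\|\Psi^m(f\otimes f)\|^2$. So $\theta(f)$ is the largest modulus of an eigenvalue of $\Psi$ on whose eigenspace $\Psi(f\otimes f)$ has a nonzero component, or $0$ if there is none. This proves item 1. It also gives
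$$I_m(f,g)\le w_{\min}^{-2}\|f\|^2\|g\|^2\,\theta(g)^{m-2}\qquad(m\ge3). \tag{4}$$

*Item 2.* By (2) and Cauchy–Schwarz,
$$\|\Psi^m(f\otimes g)\|^2\le I_{2m}(f,f)^{1/2}I_{2m}(g,g)^{1/2}. \tag{5}$$
Expanding $(f+g)\otimes(f+g)$ gives $\theta(f+g)\le\max(\theta(f),\theta(g))$. So $K_t$ is a subspace, and it is closed by (4). Clearly $I_m(\varphi f,\varphi f)\le\|\varphi\|_\infty^4I_m(f,f)$.

The function $M_m(\mathbf Sf,\mathbf Sf)$ is the average of $M_{m+2}(f,f)$ over its two end colours. Jensen's inequality and $\bar w\le1$ give $I_m(\mathbf Sf,\mathbf Sf)\le I_{m+2}(f,f)$. Thus $K_t$ is stable under both operations, and so is $V_t$ by self-adjointness.

*Item 3.* If $\mathbf S(\varphi v)=0$ for all $\varphi$, then $\theta(v)=0$ by (3). Therefore
$$v\in V_t\setminus\{0\}\ \Longrightarrow\ \mathbf S(\varphi v)\neq0\ \text{ for some }\varphi. \tag{6}$$
If $v\in V_t$ is orthogonal to every $\varphi\,\mathbf Sv'$ with $v'\in V_t$, then each $\mathbf S(\varphi v)$ lies in $V_t\cap K_t$, so $v=0$. These functions thus span a dense subspace of $V_t$. Hence $V_t\subset\mathcal F_{\mathbf S}(\mathbf SV_t)$, and Prop. 1 applies.

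*Item 4.* Write $\mathcal C_t=\mathcal C(\mathbf SV_t)$. The closed unital algebra generated by $\mathbf S\mathcal C_t$ is $\mathbf S$-stable, and contains $\mathbf SV_t$ by item 3. It is therefore $\mathcal C_t$, so
$$\text{the functions }\mathbf Sf,\ f\in\mathcal C_t,\text{ separate the points of }\hat{\mathcal X}_t. \tag{7}$$
Thus $\|\hat w_t(\xi,\cdot)-\hat w_t(\xi',\cdot)\|_\infty$ is a compatible metric. The group $\Gamma_t$ is a closed group of isometries for it, hence compact. The continuous functions fixed by a symmetry form a closed $\mathbf S$-stable algebra with unit, which must contain $\mathcal C(\{1\})$. ∎

**Lemma 1.** *Let $t\in(0,\infty)\setminus\Theta$. There are $t_-\in(0,t)$ and $C$ with the following property. If $\gamma\in\Gamma_t$, $\pi_t(x')=\gamma\pi_t(x)$ and $\pi_t(y')=\gamma\pi_t(y)$, then for all $m\ge1$,*
$$\int\frac{\big(M_m(w_x,w_y)-M_m(w_{x'},w_{y'})\big)^2}{\bar W_m}\,d\bar P^{\otimes(m+1)}\le Ct_-^m .$$

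*Proof.* Choose $t_-\in(0,t)$ with $K_{t_-}=K_t$. Write $w_x=v_x+e_x$ with $v_x\in V_t$ and $e_x\in K_t$. By (3) and item 2, the cross terms vanish:
$$M_m(w_x,w_y)=M_m(v_x,v_y)+M_m(e_x,e_y).$$
The unitary $Uf=f\circ\gamma^{-1}$ of $L^2(\hat P_t)$ commutes with $\mathbf S$ and with multiplication by functions of the colour. By (3), $M_m(Uf,Ug)=M_m(f,g)$. So $U$ preserves $K_t\cap L^2(\hat P_t)$, and also its orthogonal complement in $L^2(\hat P_t)$, which is $V_t$.

By Prop. 1, $v_x$ is the projection of $\hat w_t(\pi_t(x),\cdot)$ on $V_t$. Hence $v_{x'}=Uv_x$ and $v_{y'}=Uv_y$, and the visible terms cancel in the difference. The other terms are bounded by (4). The cases $m\le2$ only affect $C$. ∎

### A.3 Reduction to a tree with chords

**Lemma 2.** *A function $f\in L^2_\sqcup$ is in $\mathcal F_{\rm Loc}(r)$ if and only if*
$$\inf_\phi\ \mathbb E\min\big(1,\|\phi(B_r(1))-f(x_1)\|^2\big)\to0 .$$
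*Allowing randomized maps $\phi$ does not change the infimum.*

*Proof.* Necessity follows from exchangeability of the nodes. For sufficiency, clip the coordinates of $f$ to a large interval, so that the result $f'$ satisfies $\|f-f'\|_{L^2}<\epsilon/2$. Clip near-optimal maps $\phi$ in the same way. Their expected squared MSE distance to $\iota_Xf'$ tends to $0$, and the law of large numbers handles $f-f'$. For the last claim, fix a value of the random seed that does at least as well as the average. ∎

Unless stated otherwise, the level is now $t\in(0,\infty)$. Assumption 1 gives
$$\log d=o(r),\qquad d^r=n^{1/2+o(1)},\qquad \alpha d^{2r}=t^{-2r}e^{o(r)}. \tag{8}$$

**The tree model.** Index a Markov chain $(x_u)$ by the finite words $u$ over the positive integers. Given $x_u$, the positions $x_{u1},x_{u2},\dots$ are i.i.d. with law $w_{x_u}P/\delta(x_u)$. Starting from the empty word $\varnothing$, keep the first $\mathrm{Poisson}(d\,\delta(x_u))$ children of each kept word $u$, down to depth $r$. This gives a tree $T$ in which the children of $u$ form a Poisson process of intensity $d\,w_{x_u}P$.

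Order $T$ by depth, then lexicographically. Call a pair $u<v$ *open* if the parent of $v$ strictly precedes $u$. Join each open pair independently by a *chord*, with probability $\alpha w(x_u,x_v)$, and let $A_{uv}$ be its indicator. This is the usual breadth-first description of surplus edges, as in [2].

The depths in an open pair differ by at most one. Suppose that neither of $a,b$ is a prefix of the other, and that $a$ is lexicographically first. Then strict descendants $u$ of $a$ and $v$ of $b$ form an open pair exactly when
$$|u|-|v|\in\{0,1\}. \tag{9}$$
By comparison with a $\mathrm{Poisson}(d)$ tree, the number of descendants of a node within $k$ generations has second moment at most $Cd^{2k}$.

**Lemma 3.** *Explore $B_r(1)$ breadth-first, ordering siblings by their labels. Uniformly in $x$, the resulting tree, positions and remaining edges, given $x_1=x$, are within $o(1)$ in total variation of the tree model with $x_\varnothing=x$.*

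*Proof.* When processing a node, query only its pairs with undiscovered nodes. The pairs of the ball left unqueried are exactly the open pairs, so the remaining edges have the stated conditional law. It suffices to compare the trees with their positions.

Suppose that $N\le n^{0.6}$ nodes have been discovered. The other positions are conditionally i.i.d., with density proportional to $\prod_v(1-\alpha w_{x_v})$, the product being over processed nodes. This density is $1+O(N\alpha)$. The children of the next node $u$ are thus a binomial sample with intensity $(1+O(N\alpha))\,d\,w_{x_u}P$. By (14) in App. C, their Kullback–Leibler divergence from the tree model is at most $n\alpha^2+Cd(N\alpha)^2$.

Stop when more than $n^{0.6}$ nodes have been discovered. By the chain rule, the total divergence is at most $d^2n^{-0.4}+Cd^3n^{-0.2}=o(1)$. In the tree model, stopping has probability $o(1)$ by (8) and Markov's inequality. Pinsker's inequality concludes the proof. ∎

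A randomized PE can reproduce this exploration by ordering the nodes of its ball uniformly at random. We may therefore work in the tree model, with $T$ and the chords as the observation.

### A.4 Proof of Theorem 2

The idea is to reveal the positions in the first $o(r)$ generations, which makes the chords nearly independent at a cost of only $e^{o(r)}$. Set $s=\lceil r/\sqrt{\log d}\,\rceil$. Then $s=o(r)$, and
$$C^rd^{-s}\to0\quad\text{for every constant }C. \tag{10}$$

Let $\pi_t(x')=\gamma\pi_t(x)$ with $\gamma\in\Gamma_t$. By Prop. 1, the projected positions follow the tree model of $(\hat w_t,\hat P_t)$. We can thus couple the models started at $x$ and $x'$, generation by generation, so that they have the same $T$ and $\pi_t(x'_u)=\gamma\pi_t(x_u)$ for all $u$. Their colours then agree.

In the first model, let $\mathcal G$ consist of $T$, all colours in $T$, and the positions of depth at most $s$. Define $\mathcal G'$ likewise in the second. By convexity, it suffices to show that the two conditional laws of the chords, each computed in its own model, are at distance $o(1)$ in probability.

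*Step 1: most chords join different subtrees.* For $|a|=s$, let $Z_a$ be the size of the subtree of $a$. Call an open pair *far* if its nodes are strict descendants of two distinct nodes of depth $s$. Any other open pair lies in one such subtree or within depth $s+1$. The expected number of chords on these other pairs is at most $C\alpha(d^{2r-s}+d^{2s+2})$, which tends to $0$ by (8) and (10). We discard them.

*Step 2: Poisson approximation.* By (1), the number and colours of the children of a node depend only on its colour. We may thus draw the coloured tree first and fill in positions from the root down. A child of colour $c'$ of a node at position $z$ receives the law
$$w(z,y)\,dP_{c'}(y)\big/\bar w(c(z),c'). \tag{11}$$
In particular, given $\mathcal G$, the positions in different subtrees are independent.

Declare two far pairs neighbours if they meet a common subtree, and apply Theorem 3 of App. C conditionally on $\mathcal G$. Each term in its bound is at most $\alpha^2$, so the error is at most
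$$C\alpha^2|T|^2\sum_aZ_a^2=O_{\mathbb P}\big(\alpha^2d^{4r-s}\big)=o_{\mathbb P}(1).$$
We may replace the chords by independent Poisson variables with means $p_{uv}=\mathbb E[A_{uv}\mid\mathcal G]$. The same holds in the second model, with means $p'_{uv}\ge\alpha w_{\min}$.

*Step 3: comparing the means.* The divergence between these Poisson families is at most
$$\Delta=\frac1{\alpha w_{\min}}\sum_{\{u,v\}\text{ far}}(p_{uv}-p'_{uv})^2 .$$
Let $u$ and $v$ lie $i$ and $j$ generations below $a$ and $b$, where $|a|=|b|=s$, and put $m=i+j-1$. Let $\mathbf c$ list the colours strictly between $a$ and $b$ on the path through the pair $uv$. Let $\Lambda$ be the product of $\bar w$ over the $i+j$ tree edges of this path. By (11),
$$p_{uv}=\alpha\,M_m(w_{x_a},w_{x_b})(\mathbf c)/\Lambda,\qquad \Lambda\ge w_{\min}^2\bar W_m(\mathbf c).$$
Given the first $s$ generations of the coupling, the colour lists of such pairs have mean measure $d^{i+j}\Lambda\,\bar P^{\otimes(m+1)}$. By Lemma 1, their expected contribution to $\sum(p_{uv}-p'_{uv})^2$ is at most $C\alpha^2(dt_-)^{i+j}$. Summing over $a,b$ and $i,j\le r-s$, and using (8),
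$$\mathbb E\Delta\le C\alpha\,d^{2s}(dt_-)^{2(r-s)}=(t_-/t)^{2r}e^{o(r)}\to0 .$$
Pinsker's inequality and Lemma 3 finish the proof. ∎

### A.5 Weighted path counts

For a continuous $f$ with $\theta(f)>t$, let $\Pi_f$ be the spectral projection of $\Psi$ on the eigenvalues of modulus at least $\theta(f)$. Define the continuous symmetric kernel
$$k_f(x,y)=\langle w_x\otimes f,\ \Pi_f(w_y\otimes f)\rangle_Q .$$
We show that these kernels generate the model at level $t$, and then that they can be estimated.

**Lemma 4.** *For $t\in[0,\infty)$, the set $\mathcal B$ of all functions $k_f(\cdot,y)$, together with $1$, satisfies $\mathcal C(\mathcal B)=\mathcal C_t$.*

*Proof.* We have $k_f(\cdot,y)=\mathbf Sg$, where
$$g(z)=\int f(z')\,[\Pi_f(w_y\otimes f)](z,z')\,dP_{c(z)}(z').$$
For $e\in K_t$, (4) and (5) give $\|\Psi^m(e\otimes f)\|=o(\theta(f)^m)$. So $\Pi_f(e\otimes f)=0$, and $\langle e,g\rangle=0$. Thus $g\in V_t$ and $\mathcal C(\mathcal B)\subset\mathcal C_t$.

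Let $H$ be the $L^2$-closure of $\mathcal C(\mathcal B)$. Then $H^\perp$ is stable under $\mathbf S$ and under multiplication by functions of the colour. Suppose that some $g_0\in H^\perp$ has a nonzero projection on $V_t$. By (6), there is $g=\varphi g_0\in H^\perp$ such that the continuous function $f=\mathbf Sg$ is not in $K_t$. Then
$$\iint g(x)k_f(x,y)g(y)\,dP(x)dP(y)=\|\Pi_f(f\otimes f)\|^2>0,$$
which contradicts $k_f(\cdot,y)\in H$. Hence $V_t\subset H$, and $\mathbf SV_t\subset\mathcal C(\mathcal B)$. ∎

**Lemma 5.** *Let $\varphi\in\mathcal C(\{1\})$ and $\epsilon>0$. For large $n$, the shape of a bounded number of generations of $T$ determines $\varphi(x_\varnothing)$ within $\epsilon$, with probability at least $1-\epsilon$, uniformly in $x_\varnothing$. This remains true if $d$ is replaced by $\sqrt d$ at the root.*

*Proof.* The continuous functions having both properties for all $\epsilon$ form a closed algebra with unit. The number of children of the root estimates $\delta(x_\varnothing)$. The average of clipped estimates of $\varphi$ over these children estimates $(\mathbf S\varphi/\delta)(x_\varnothing)$. So the algebra is $\mathbf S$-stable. ∎

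Take $x_\varnothing\sim P$. Call a function of the chain $(x_u)$ *estimable* if randomized functions of $T$ and the chords converge to it in probability. Each fixed word belongs to $T$ with probability tending to $1$, and each $\delta(x_u)$ is estimable.

**Lemma 6.** *Let $f$ be continuous with $\theta=\theta(f)>t$. Let $a,b$ be fixed words, neither a prefix of the other. Then $k_f(x_a,x_b)$ is estimable.*

*Proof.* Assume that $a$ is lexicographically first. We condition on $a,b\in T$ and on $x_a,x_b$.

*Step 1: guessing colours.* Choose integers $h\to\infty$ with $h\log d=o(r)$. Mark each node below $a$ or $b$ independently with probability $d^{-1/2}$. The nodes reached from $a$ and $b$ through unmarked nodes form two independent trees, with parameter $d'=d-\sqrt d$. Call these nodes *retained*.

For a retained node $u$ with $|u|\le r-h$, let $o_u$ be the shape formed by its marked children and their descendants, down to $h$ generations below $u$. Given the retained trees and their positions, the $o_u$ are independent. The law of $o_u$ depends only on $c(x_u)$. Draw a guess $\tilde c_u$ from the posterior law of the colour given $o_u$, under the prior $\bar P$.

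If the true colour $c$ has law $\bar P$, then $(o,\tilde c)$ and $(o,c)$ have the same law. So $\tilde c\sim\bar P$, and by Lemma 5 the distance between $c$ and $\tilde c$ tends to $0$ in probability. The bounded variable
$$\rho=\max\Big(1,\ \sup_z\frac{\bar w(c,z)}{\bar w(\tilde c,z)}\Big)$$
therefore tends to $1$ in probability. Choose $\epsilon_n\to0$ such that $\Omega_n=\{\tilde c:\mathbb E[\rho^2\mid\tilde c]\le1+\epsilon_n\}$ satisfies $\bar P(\Omega_n)\to1$.

Give a list of $\ell+1$ guesses the weight
$$G_\ell(\tilde{\mathbf c})=\frac{M_\ell(f,f)(\tilde{\mathbf c})}{\bar W_\ell(\tilde{\mathbf c})}\prod_i\mathbf 1_{\Omega_n}(\tilde c_i),\qquad |G_\ell|\le C^\ell .$$
For i.i.d. pairs $(c_i,\tilde c_i)$ we have $\bar W_\ell(\mathbf c)\le\bar W_\ell(\tilde{\mathbf c})\prod_i\rho_i^2$. Consequently
$$\mathbb E\big[\bar W_\ell(\mathbf c)\,G_\ell(\tilde{\mathbf c})^2\big]\le(1+\epsilon_n)^{\ell+1}I_\ell(f,f). \tag{12}$$

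*Step 2: a filter on path lengths.* Draw $y\sim P$, then a guess $\tilde c$ of its colour, then $y'\sim P_{\tilde c}$. Let $Q_n$ be the law of $(y,y')$ restricted to the event $\tilde c\in\Omega_n$.

For bounded measurable $\varphi$, we have $\varphi(\tilde c)-\varphi(c(y))\to0$ in $L^1$. Indeed, both colours have law $\bar P$, so we may approximate $\varphi$ by continuous functions. Testing against products of continuous functions now shows that $Q_n\to Q$ weakly.

Let $\Psi_n$ be the self-adjoint operator with kernel $\psi$ on $L^2(Q_n)$. Its Hilbert–Schmidt norm is at most $1/w_{\min}$. Weak convergence gives $\mathrm{tr}\,\Psi_n^j\to\mathrm{tr}\,\Psi^j$ for $j\ge2$. By polynomial approximation, it also gives
$$\langle F,\chi(\Psi_n)F'\rangle_{Q_n}\to\langle F,\chi(\Psi)F'\rangle_Q$$
for all continuous $F,F',\chi$.

Choose $\sqrt{t\theta}<\theta_0<\theta_1<\theta$ so that no eigenvalue of $\Psi$ has modulus in $[\theta_0,\theta)$. The eigenvalues of $\Psi_n$ of modulus above $\theta_0$ are bounded in number. By convergence of the traces, they have modulus at least $\theta-o(1)$. Let $q$ be the monic polynomial with these roots. With $m=2r-3h$, set
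$$p(z)=\sum_ep_ez^e=\frac1{2\pi\mathrm i}\oint\frac{q(\zeta)-q(z)}{q(\zeta)(\zeta-z)}\,\zeta^{-m}\,d\zeta,$$
where the contour is the boundary of the annulus $\theta_1\le|\zeta|\le2/w_{\min}$.

The real polynomial $p$ has bounded degree. Since $|q|$ is bounded below on the contour, $|p_e|\le C\theta_1^{-m}$. By Cauchy's formula, $z^mp(z)=1$ at each root of $q$.

Let $\chi$ be continuous, equal to $0$ for $|z|\le\theta_0$ and to $1$ for $|z|\ge\theta_1$. Then $\chi(\Psi)=\Pi_f$. Considering the large and small eigenvalues separately, we get, for $0\le 2k\le m$,
$$\|\Psi_n^mp(\Psi_n)-\chi(\Psi_n)\|\le C(\theta_0/\theta_1)^m,\qquad\|\Psi_n^{m-2k}p(\Psi_n)\|\le C\theta_0^{-2k}. \tag{13}$$

*Step 3: the estimator and its mean.* For $\ell=m+e$, choose $i,j$ with $i+j=\ell+1$ and $(|a|+i)-(|b|+j)\in\{0,1\}$. For large $n$, both depths $|a|+i$ and $|b|+j$ are at most $r-h$. Define
$$Y_\ell=\frac1{\alpha\,d'^{\,\ell+1}}\sum_{u,v}A_{uv}\,G_\ell(\tilde{\mathbf c}_{uv}),\qquad Y=\sum_ep_eY_{m+e}.$$
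Here $u$ and $v$ range over the retained nodes $i$ generations below $a$ and $j$ generations below $b$. All these pairs are open by (9). The list $\tilde{\mathbf c}_{uv}$ contains the guesses strictly between $a$ and $b$ on the path through $uv$.

Integrating over the positions along the path, and expanding $M_\ell(f,f)$, gives
$$\mathbb EY_\ell=\langle w_{x_a}\otimes f,\ \Psi_n^\ell(w_{x_b}\otimes f)\rangle_{Q_n}.$$
By (13), $\mathbb EY\to k_f(x_a,x_b)$. It remains to show that the variance vanishes.

*Step 4: fluctuations of the chords.* Let $\tilde Y$ be obtained from $Y$ by replacing $A_{uv}$ with $\alpha w(x_u,x_v)$. Given everything else, the chords are independent. By (1), (4), (8) and (12), the expected conditional variance of $Y_\ell$ is at most
$$\frac{\mathbb E[\bar W_\ell(\mathbf c)G_\ell(\tilde{\mathbf c})^2]}{\alpha\,d'^{\,\ell+1}}\le(t\theta)^me^{o(r)}.$$
Hence $\mathbb E(Y-\tilde Y)^2\le(t\theta/\theta_1^2)^me^{o(r)}\to0$.

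*Step 5: fluctuations of the trees.* Let $\mathcal H_k$ record the first $k$ retained generations below $a$ and $b$, with their positions and guesses. Put $R_k=\mathbb E[\tilde Y\mid\mathcal H_k]$ and $k_0=\lfloor r/2\rfloor$, so that $R_0=\mathbb EY$. For $1\le k\le k_0$,
$$R_k=d'^{\,-2k}\sum_{u,v}\eta_k(u,v),$$
where $u,v$ range over the two $k$-th generations and $\eta_k$ depends on their ancestral lines.

We claim that $|\eta_k|\le C^k$. Expand $G_\ell$ as an integral over points $y'_z\sim P_{\tilde c_z}$, one for each node $z$ of the path. The $2k$ revealed nodes contribute a factor at most $C^k$. Averaging over the unrevealed nodes and summing over $e$ contributes
$$\big\langle\psi((x_u,y'_u),\cdot),\ \Psi_n^{m-2k}p(\Psi_n)\,\psi((x_v,y'_v),\cdot)\big\rangle_{Q_n},$$
whose modulus is at most $C\theta_0^{-2k}$ by (13). This proves the claim.

Given $\mathcal H_{k-1}$, the two $k$-th generations are independent Poisson processes, with total masses $\mu,\mu'$ say. The double sum therefore has conditional variance at most $C^{2k}\mu\mu'(1+\mu+\mu')$. The masses are independent and have second moments at most $Cd'^{\,2k}$. So $\mathbb E(R_k-R_{k-1})^2\le(C/d)^k$, and summing over $k$ gives $\mathbb E(R_{k_0}-R_0)^2\to0$.

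Finally, group the paths according to their nodes in generation $k_0$, so that $\tilde Y=d'^{\,-2k_0}\sum_{u,v}X_{uv}$. Given $\mathcal H_{k_0}$, each $X_{uv}$ has second moment at most $C^r$, by the bounds on $p_e$ and $G_\ell$. Two terms are conditionally independent unless they share $u$ or $v$. Hence $\mathbb E(\tilde Y-R_{k_0})^2\le C^rd'^{\,-k_0}\to0$. ∎

### A.6 Proof of Theorem 1

*The inclusion $\subset$.* Let $F\in\mathcal F_{\rm Loc}(r)$. Draw $x,x'$ with law $P$, with the same $\Gamma_t$-orbit, and independently given that orbit. By Theorem 2 and dominated convergence, their balls can be coupled to agree with probability tending to $1$. Lemma 2 then forces $F(x)=F(x')$ almost surely. So $F$ is a function of the orbit.

*The inclusion $\supset$.* Let $\mathcal U$ be the set of words whose first letter is odd. Let $z_j=x_{(2j)}$ be the positions of the even children of the root. Let $\mathcal O$ be the countable collection consisting of

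- all the $\delta(x_u)$;
- all the $k_f(x_u,z_j)$, for $u\in\mathcal U$, $j\ge1$, and $k_f$ in a countable uniformly dense subfamily of these kernels.

Each member of $\mathcal O$ is estimable, by Lemma 6. We show that $\mathcal O$ determines the orbit of the root.

Almost surely, the empirical law of the children of every word converges weakly to their common law, also along odd and along even indices. Take two realizations $(x_u),(x'_u)$ with this property and with the same $\mathcal O$. In each, both $\{z_j\}$ and $\{x_u:u\in\mathcal U\}$ are dense in $\mathcal X$. Consider
$$\mathcal D=\{(g,g')\in\mathcal C_t\times\mathcal C_t:\ g(x_u)=g'(x'_u)\text{ for all }u\in\mathcal U\}.$$
This is a closed algebra containing $(1,1)$ and the pairs $(k_f(\cdot,z_j),k_f(\cdot,z'_j))$. It is stable under $(\mathbf S,\mathbf S)$, because
$$\mathbf Sg(x_u)=\delta(x_u)\lim_N\frac1N\sum_{i\le N}g(x_{ui}).$$
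By density, $\|g\|_\infty=\|g'\|_\infty$ on $\mathcal D$. Both coordinate projections are therefore injective with closed range, and by Lemma 4 both ranges equal $\mathcal C_t$. So $\mathcal D$ is the graph of an automorphism of $C(\hat{\mathcal X}_t)$. It has the form $g=g'\circ\gamma$ for a homeomorphism $\gamma$, and it commutes with $\mathbf S$.

In particular $\gamma$ preserves $\delta$ and the Markov operator $\delta^{-1}\mathbf S$. Since $\hat w_t\ge w_{\min}$, this operator has a unique stationary law, which is proportional to $\delta\hat P_t$. So $\gamma$ preserves $\hat P_t$, and then $\hat w_t$. That is, $\gamma\in\Gamma_t$.

Averaging over the odd children of the root gives $\mathbf Sg(x_\varnothing)=\mathbf Sg'(x'_\varnothing)$ on $\mathcal D$. Thus every $\mathbf Sg'$ takes the same value at $\gamma\pi_t(x_\varnothing)$ and at $\pi_t(x'_\varnothing)$. By (7), these points coincide.

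Apply this to two copies of the chain that are conditionally independent given $\mathcal O$. For $F\in\mathcal F_{\mathbf S}(V_t)^{\rm inv}$, it shows that $F(x_\varnothing)$ is almost surely a measurable function of $\mathcal O$. It is then a limit in probability of continuous functions of finitely many members of $\mathcal O$. Lemmas 2 and 3 give $F\in\mathcal F_{\rm Loc}(r)$.

*The level $t=\infty$.* The space $\mathcal F_{\rm Loc}$ increases with the radius. Comparison with a finite level above $\max\Theta$ gives $\mathcal F_{\rm Loc}(r)\subset\mathcal F_{\mathbf S}(1)$. Lemmas 2, 3 and 5 give the reverse inclusion, since $r\to\infty$.

*The level $t=0$.* The proof of $\supset$ still applies, because finitely many members of $\mathcal O$ can be estimated from a smaller ball of positive level. For $\subset$, (3) and (4) give $K_0\subset\ker\mathbf S$. So every $w_x$ lies in $V_0$, and $w(x,y)=\hat w_0(\pi_0(x),\pi_0(y))$. Positions in the same orbit then give the same law to the entire rooted graph. ∎

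## B Proofs of Sec. 4

### B.1 Proof of Corollary 1

There is one colour, and $\bar w=\lambda_1$. Hence $I_m(f,f)=\langle f,\mathbf S^mf\rangle^2/\lambda_1^m$. The rate of $f$ is thus the largest $\lambda_i^2/\lambda_1$ with $\langle f,u_i\rangle\ne0$. Apply Theorem 1. ∎

### B.2 Proof of Prop. 3

Let $\sigma_1,\sigma_2,\dots$ be independent, equal to $\sqrt2$ with probability $1/3$ and to $-1/\sqrt2$ otherwise. They have mean $0$ and variance $1$. On the product space, take
$$w(\sigma,\sigma')=\tfrac12\Big(1+\sum_{i\ge1}4^{-i}\sigma_i\sigma'_i\Big).$$
The degree function is $1/2$, and $\sigma_i$ is an eigenfunction with simple eigenvalue $4^{-i}/2$. The model at level $t$ keeps exactly the coordinates with $16^{-i}/2>t$. A symmetry sends each of them to $\pm\sigma_i$, and the minus sign is excluded because the law of $\sigma_i$ is not symmetric. So $\mathcal F_{\rm Loc}(r)$ consists of all functions of these coordinates. ∎

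### B.3 Proof of Prop. 4

The positive eigenfunction $u_1$ is proportional to $\lim_k\lambda_1^{-k}\mathbf S^k1$, so it is a function of the colour. By (1), $\Psi(u_1\otimes1)=\lambda_1\,u_1\otimes1$. By Jentzsch's theorem, all other eigenvalues of $\Psi$ have modulus at most some $\theta_*<\lambda_1$.

If $f$ is orthogonal to the functions of the colour, then
$$\langle f\otimes f,u_1\otimes1\rangle_Q=\int u_1(c)\Big(\int f\,dP_c\Big)^2d\bar P(c)=0,$$
so $\theta(f)\le\theta_*$. For $\theta_*<t<\lambda_1$ we thus have $t\notin\Theta$ and $V_t\subset\mathcal F_{\mathbf S}(1)$. Symmetries preserve colours, so Theorem 1 gives the first claim.

The martingale $(d\lambda_1)^{-k}\sum_{v\in T,\,|v|=k}u_1(x_v)$ has variance $O(1/d)$, and $u_1$ is bounded above and away from zero. With probability tending to $1$, both $T$ and its last generation therefore have size of order $(d\lambda_1)^r$. All pairs in that generation are open. The number of chords, which is the number of independent cycles, is then of order $\alpha(d\lambda_1)^{2r}$. Conclude by (8) and Lemma 3. ∎

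### B.4 Proof of Prop. 5

Let $J>64$ be a power of two, and let $H$ be a symmetric $J\times J$ matrix with entries $\pm1$ and $H^2=J\,\mathrm{Id}$. Choose distinct $a_1,\dots,a_J\in[1/4,1/2]$. A position is $(c,\sigma_1,\sigma_2)$, with $c$ uniform on $\{1,\dots,J\}$ and independent of $\sigma_1,\sigma_2$, which are as in B.2. Take
$$w=a_ca_{c'}\Big(1+\tfrac14H_{cc'}\sigma_1\sigma_1'+\tfrac18\sigma_2\sigma_2'\Big).$$
The degree determines $c$, and functions of $c$ are stable under $\mathbf S$. So $c$ is the colour, $\bar w=a_ca_{c'}$, and $\lambda_1=J^{-1}\sum_ca_c^2\ge1/16$.

The other nonzero eigenvalues are as follows. The function $a_c\sigma_2$ has eigenvalue $\lambda_1/8\ge1/128$. There are $J$ eigenfunctions of the form $\varphi(c)\sigma_1$, with eigenvalues of modulus at most $1/(16\sqrt J)<1/128$.

For $f=\varphi(c)\sigma_1$, the signs of $H$ disappear on squaring $M_m(f,f)$, and $I_m(f,f)=16^{-m}\langle\varphi^2,\mathbf S^m\varphi^2\rangle$. The same calculation shows that, for $\varphi\ne0$, the functions
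$$\varphi,\qquad\varphi\sigma_1,\qquad\varphi\sigma_2,\qquad\varphi\sigma_1\sigma_2$$
have rates $\lambda_1$, $\lambda_1/16$, $\lambda_1/64$ and $0$. A sum of functions with distinct rates has the largest of these rates, since each $K_t$ is a subspace.

For $\lambda_1/64<t<\lambda_1/16$, the space $V_t$ therefore consists of the functions of $(c,\sigma_1)$. It is an $\mathbf S$-stable algebra. A symmetry preserves $c$ and the unequal probabilities of the two values of $\sigma_1$, so it is trivial. By Theorem 1, the local functions are exactly the functions of $(c,\sigma_1)$. ∎

## C Technical or third-party results

**Theorem 3** ([3, Theorem 2]). *Let $(A_e)$ be a finite family of indicators with means $p_e$. Suppose that each $e$ has a neighbourhood $N_e\ni e$ such that $A_e$ is independent of $(A_{e'})_{e'\notin N_e}$. Then the total variation distance between $(A_e)$ and independent Poisson variables with the same means is at most*
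$$4\sum_e\Big(\sum_{e'\in N_e}p_ep_{e'}+\sum_{e'\in N_e\setminus\{e\}}\mathbb E[A_eA_{e'}]\Big).$$

**Divergence bounds.** Between Poisson processes with intensities $\varrho\nu$ and $\nu$, the Kullback–Leibler divergence is $\int(\varrho\log\varrho-\varrho+1)\,d\nu\le\int(\varrho-1)^2d\nu$.

Suppose instead that the first process comes from $N$ i.i.d. trials, each yielding a point with probability $p$, and still has intensity $\varrho\nu$. The divergence then increases by $\mathrm{KL}(\mathrm{Bin}(N,p)\,\|\,\mathrm{Poisson}(Np))\le Np^2$. It is thus at most
$$Np^2+\int(\varrho-1)^2\,d\nu. \tag{14}$$

**Jentzsch's theorem.** For a continuous, symmetric, strictly positive kernel on a compact probability space, the largest eigenvalue is simple and strictly exceeds the modulus of every other eigenvalue. It is the only eigenvalue with a positive eigenfunction.

## References

1. E. Abbe and C. Sandon. Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. *FOCS*, 2015.
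2. D. Aldous. Brownian excursions, critical random graphs and the multiplicative coalescent. *Annals of Probability*, 1997.
3. R. Arratia, L. Goldstein and L. Gordon. Two moments suffice for Poisson approximations: the Chen–Stein method. *Annals of Probability*, 1989.
4. A. R. Baranwal. The value of depth in message passing on sparse graphs: a Kesten–Stigum dichotomy. arXiv:2607.16676, 2026.
5. C. Borgs, J. Chayes, C. E. Lee and D. Shah. Thy friend is my friend: iterative collaborative filtering for sparse matrix estimation. *NeurIPS*, 2017.
6. J. Flora, M. Black, W.-K. Wong and A. Nayyeri. Understanding truncated positional encodings for graph neural networks. arXiv:2606.13671, 2026.
7. J. Grebík and I. Rocha. Fractional isomorphism of graphons. *Combinatorica*, 2022.
8. S. Heimlicher, M. Lelarge and L. Massoulié. Community detection in the labelled stochastic block model. Preprint, 2012.
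9. J. Hladký, E. K. Hng and A. M. Limbach. Graphon branching processes and fractional isomorphism. Preprint, 2024.
10. V. Kanade, E. Mossel and T. Schramm. Global and local information in clustering labeled block models. arXiv:1404.6325, 2014.
11. N. Keriven, A. Bietti and S. Vaiter. Convergence and stability of graph convolutional networks on large random graphs. *NeurIPS*, 2020.
12. N. Keriven, A. Bietti and S. Vaiter. On the universality of graph neural networks on large random graphs. *NeurIPS*, 2021.
13. N. Keriven and S. Vaiter. What functions can graph neural networks compute on random graphs? The role of positional encoding. arXiv:2305.14814, 2023.
14. P. Li, Y. Wang, H. Wang and J. Leskovec. Distance encoding: design provably more powerful neural networks for graph representation learning. *NeurIPS*, 2020.
15. D. Lim, J. Robinson, L. Zhao, T. Smidt, S. Sra, H. Maron and S. Jegelka. Sign and basis invariant networks for spectral graph representation learning. *ICLR*, 2023.
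16. A. Loukas. What graph neural networks cannot learn: depth vs width. *ICLR*, 2020.
17. L. Lovász and B. Szegedy. The automorphism group of a graphon. *Journal of Algebra*, 2015.
18. L. Massoulié. Community detection thresholds and the weak Ramanujan property. *STOC*, 2014.
19. E. Mossel, J. Neeman and A. Sly. Reconstruction and estimation in the planted partition model. *Probability Theory and Related Fields*, 2015.
20. E. Mossel, J. Neeman and A. Sly. A proof of the block model threshold conjecture. *Combinatorica*, 2018.
21. R. B. Sogan and T. Rebafka. Beyond degree: rooted motif signatures for latent position identifiability in graphon models. arXiv:2607.01358, 2026.
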